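\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\smin}{\sigma_{\min}^{A_c}}
\newcommand{\smax}{\sigma_{\max}^{A_r}}
\begin{document}
\title{A Short Proof of Sufficient Conditions for the Solution Set of an
Overdetermined Interval System of Linear Algebraic Equations to Lie in One Orthant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of the one-orthant theorem for ISLAE}
\institute{}
\maketitle

\begin{abstract}
A theorem of Erokhin, Kakaev, Kadochnikov and Sotnikov is considered. It gives
conditions under which the solution set of an overdetermined interval system of
linear algebraic equations (ISLAE) is a bounded convex polyhedron strictly inside
one orthant. All four of its assertions are derived from two identities for the
slack vector of a system of linear inequalities and from the intermediate value
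theorem. Theorems of the alternative and perturbation theory for least squares
problems are not required. One hypothesis is removed, and the distance to the
boundary of the orthant is bounded explicitly. A sign misprint in the original
statement is corrected, and a numerical example shows that the correction is
necessary.
\keywords{Interval systems of linear algebraic equations \and Joined set of
solutions \and Least squares residual \and Slack variables.}
\end{abstract}

\section{Introduction}

Fitting a linear model to data with interval uncertainty leads to an
overdetermined ISLAE
\begin{equation}
\label{islae}
Ax=b,\quad |A-A_c|\leqslant A_r,\quad |b-b_c|\leqslant b_r,
\end{equation}
where $A_c,A_r\in\mathbb{R}^{m\times n}$ and $b_c,b_r\in\mathbb{R}^m$ are given,
$A_r\geqslant0$, $b_r\geqslant0$ and $m>n$. Absolute values and inequalities are
understood entrywise. The \emph{joined} (or united) \emph{set of solutions}
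$\mathbf X$ consists of the vectors $x$ for which \eqref{islae} holds with some
$A$ and $b$. It has the following classical description.

\begin{theorem}[Oettli--Prager \cite{OP}]
\label{TOP}
\[
\mathbf X=\{x:\ |A_cx-b_c|\leqslant A_r|x|+b_r\}.
\]
\end{theorem}

Indeed, for fixed $x$ the numbers $(Ax-b)_i$ range independently over the
intervals with centres $(A_cx-b_c)_i$ and radii $(A_r|x|+b_r)_i$. The inequality
says that each of these intervals contains zero.

Thus $\mathbf X$ is a convex polyhedron within each orthant. As a whole it may be
disconnected or unbounded, and deciding whether it is empty is NP-hard
\cite{Fiedler}. Methods for enclosing it can be found in \cite{Rohn,HH}.
Erokhin, Kakaev, Kadochnikov and Sotnikov \cite[Theorem~3]{EKKS} gave conditions
that confine $\mathbf X$ to one known orthant, so that \eqref{islae} can be solved
by linear programming. A related journal article is \cite{EKS}; all comparisons
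below are with the text of \cite{EKKS} only.

The proof in \cite{EKKS} is the only one known to us. It uses three lemmas, a
perturbation theorem for least squares problems \cite{LH}, a dual criterion for
boundedness of a polyhedron and the Minkowski--Farkas theorem. To apply the last
two, it constructs three nonnegative matrices of multipliers, each with a free
parameter. The proof below works directly with the slack vector of a feasible
point and needs none of these theorems or matrices.

The statement in \cite{EKKS} has to be corrected in one place: a sign matrix is
missing from its formula~(14). With that formula read literally, assertion~2 and
the second half of assertion~3 are false (Section~\ref{S5}). We prove the whole
theorem with the formula that the proof and the numerical example of \cite{EKKS}
actually use (Section~\ref{S3}). We also prove all the remaining assertions under
the literal reading (Section~\ref{S4}).

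\section{Spade-work}

We write $\|\cdot\|$ for the Euclidean norm, $M^+$ for the pseudoinverse of a
matrix $M$, $\sigma_{\min}^M$ and $\sigma_{\max}^M$ for its extreme singular
values, and $\mathbf 1$ for the vector of ones. A \emph{sign matrix} is a diagonal
matrix with diagonal entries $\pm1$.

Let $\hat x=A_c^+b_c$ be the least squares solution of the central system, and let
$\Delta b_c=b_c-A_c\hat x$. We assume that $\hat x$ has no zero components, as the
hypotheses of \cite{EKKS} imply (see \eqref{gamma} below). Let $S$ be the sign
matrix with $S\hat x=|\hat x|$. Choose a sign matrix $D$ with
$D\Delta b_c\geqslant0$, and put $\tilde A_c=DA_c$, $\tilde b_c=Db_c$. Then
\begin{equation}
\label{orient}
\tilde A_c\hat x\leqslant\tilde b_c .
\end{equation}
The remaining notation is as follows, where $T$ is any sign matrix of order $n$:
\begin{gather*}
B=\tilde A_c-A_rS,\quad c=\tilde b_c+b_r,\quad y=B^+c,\quad r=c-By,\\
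P_T=\{x:\ (\tilde A_c-A_rT)x\leqslant c\},\quad\text{so that}\quad
P_S=\{x:\ Bx\leqslant c\},\\
\tilde{\mathbf X}=\{x:\ |A_cx-b_c|\leqslant A_rSx+b_r\}.
\end{gather*}
In \cite{EKKS} the vectors $y$ and $r$ are denoted by $\overset{\frown}{x}$ and
$\Delta\overset{\frown}{b}$. The set $\tilde{\mathbf X}$ is a convex polyhedron
given by $2m$ linear inequalities. Since $A_rSx\leqslant A_r|x|$,
Theorem~\ref{TOP} gives
\begin{equation}
\label{easy}
\tilde{\mathbf X}\subseteq\mathbf X .
\end{equation}

One lemma is needed.

\begin{lemma}
\label{L}
Let $\operatorname{rank}A_c=n$ and $\smin>\smax$. Then for every
$x\in\mathbb{R}^n$ the slack vector $u=c-Bx$ satisfies
\begin{equation}
\label{key}
x=y-B^+u,\qquad \sum_{i=1}^m r_iu_i=\|r\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
For all $z$ we have
$\|Bz\|\geqslant\|DA_cz\|-\|A_rSz\|\geqslant(\smin-\smax)\|z\|$.
Hence $B$ has rank $n$, so $B^+B$ is the identity and $B^+u=y-x$. The normal
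equations $r^\top B=0$ and the equality $u=r+B(y-x)$ give $r^\top u=\|r\|^2$.
\qed
\end{proof}

\section{Main result}
\label{S3}

\begin{theorem}[{cf.\ \cite[Theorem 3]{EKKS}}]
\label{Main}
Suppose that
\begin{gather}
\label{H1}
\operatorname{rank}A_c=n,\quad \smin>\smax,\\
\label{H2}
A_rS\hat x\leqslant b_r,\\
\label{H3}
r>0,\\
\label{H4}
\theta:=\|r\|^2\max_{j,i}q_{ji}<1,
\end{gather}
where
\begin{equation}
\label{Q}
Q=(q_{ji})=\diag(y)^{-1}\,B^+\,\diag(r)^{-1}.
\end{equation}
(As in \cite{EKKS}, the last condition presupposes that $Q$ is defined, that is,
all $y_j\ne0$.) Put $\delta=(1-\theta)\min_j|y_j|>0$. Then
\begin{enumerate}
\item The sets $P_S$ and $P_S\cap\{x:Sx\geqslant0\}$ are nonempty bounded convex
polyhedra.
\item Every $x\in P_S$ satisfies $Sx\geqslant\delta\mathbf 1$.
\item For each of the $2^n$ sign matrices $T$, the set $P_T$ is nonempty and every
$x\in P_T$ satisfies $Sx\geqslant\delta\mathbf 1$.
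\item $\mathbf X=\tilde{\mathbf X}$. If this set is nonempty, it is a bounded
convex polyhedron contained in the open orthant $\{x:Sx>0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every $P_T$ contains $\hat x$, because \eqref{orient} and \eqref{H2} give
\[
(\tilde A_c-A_rT)\hat x\leqslant\tilde b_c+A_r|\hat x|\leqslant c .
\]
\begin{enumerate}
\item Both sets are convex polyhedra containing $\hat x$. If $x\in P_S$, then
$u=c-Bx\geqslant0$. By \eqref{key} and \eqref{H3} we have
$0\leqslant u_i\leqslant\|r\|^2/r_i$ for all $i$. Hence $x=y-B^+u$ lies in a
bounded set.

\item For the same $x$ and $u$, and for every $j$, \eqref{key} and \eqref{Q} give
\begin{equation}
\label{avg}
\frac{x_j}{y_j}=1-\sum_{i=1}^m q_{ji}\,r_iu_i\geqslant1-\theta>0,
\end{equation}
since the numbers $r_iu_i$ are nonnegative and sum to $\|r\|^2$. Taking
$x=\hat x$ shows that $y$ has the signs of $\hat x$, that is, $Sy=|y|$.
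Multiplying \eqref{avg} by $|y_j|$ now yields
$(Sx)_j\geqslant(1-\theta)|y_j|\geqslant\delta$.

\item Put $f(x)=\min_j(Sx)_j$. If $x\in P_T$ and $f(x)\geqslant0$, then
$Tx\leqslant|x|=Sx$. Hence $Bx\leqslant(\tilde A_c-A_rT)x\leqslant c$, and
$f(x)\geqslant\delta$ by assertion~2. So $f(P_T)$ does not meet $[0,\delta)$.
But $f(P_T)$ is an interval, since $f$ is continuous and $P_T$ is convex, and it
contains $f(\hat x)>0$. Therefore $f\geqslant\delta$ on $P_T$.

\item Let $x\in\mathbf X$, and choose a sign matrix $T$ with $Tx=|x|$. By
Theorem~\ref{TOP},
\[
\tilde A_cx-\tilde b_c\leqslant|A_cx-b_c|\leqslant A_rTx+b_r ,
\]
so $x\in P_T$. Assertion~3 gives $Sx>0$, which forces $T=S$. Thus $x\in P_S$, and
the second inequality above says that $x\in\tilde{\mathbf X}$. With \eqref{easy}
this gives $\mathbf X=\tilde{\mathbf X}\subseteq P_S$, and the rest follows from
assertions~1 and~2. \qed
\end{enumerate}
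\end{proof}

Apart from the explicit $\delta$, this statement differs from that of \cite{EKKS}
in two ways. First, \cite{EKKS} also assumes
\begin{equation}
\label{gamma}
\min_j|\hat x_j|>\gamma=\frac{1}{\smin-\smax}
\left(\smax\left(\|\hat x\|+\frac{\|\Delta b_c\|}{\smin}\right)+\|b_r\|\right)>0,
\end{equation}
and combines this with the perturbation theorem to show that $y$ and $\hat x$ have
the same signs. Here that fact is the case $x=\hat x$ of \eqref{avg}. All that
remains of \eqref{gamma} is the assumption $\hat x_j\ne0$ used to define $S$.

Second, formula~(14) of \cite{EKKS} prints the matrix
$\diag(Sy)^{-1}B^+\diag(r)^{-1}=SQ$ in place of $Q$. The proof there, however,
takes $G=-SB^++\chi Syr^\top$ with a scalar $\chi$, and uses that the entries of
$\diag(Sy)^{-1}G\diag(r)^{-1}$ are $\chi-q_{ji}$. This identity holds for the
matrix \eqref{Q}, which is therefore the intended one. The two matrices coincide
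when $\hat x>0$.

Several ingredients of our proof have earlier sources. The left inverse $B^+$, the
relation $r^\top B=0$ and the feasibility of $\hat x$ are already used in
\cite{EKKS}, and \eqref{avg} is a primal counterpart of the certificate $G$.
Obtaining boundedness from a positive vector orthogonal to the columns is the easy
direction of Stiemke's theorem \cite{Stiemke}. Step~3 is a short form of the
segment argument of \cite[Lemma~2]{EKKS}. Jansson \cite{Jansson} uses
connectedness in a similar way to restrict the orthants met by a solution set.

\section{Estimation of the distance from an arbitrary solution of ISLAE to the
least squares solution}
\label{S4}

The proof of Theorem~\ref{Main} is complete. To treat the literal reading of
\cite{EKKS} as well, we show that \eqref{H1} and the discarded condition
\eqref{gamma} imply assertion~4 without any condition on $Q$. The argument is the
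standard perturbation estimate for a consistent linear system.

\begin{theorem}
\label{Ball}
Under condition \eqref{H1}, every $x\in\mathbf X$ satisfies
\[
\|x-\hat x\|\leqslant\gamma_0:=\frac{\smax\|\hat x\|+\|b_r\|}{\smin-\smax}.
\]
If also $\min_j|\hat x_j|>\gamma_0$, then assertion~4 of Theorem~\ref{Main} holds.
\end{theorem}
\begin{proof}
Since $x-\hat x=A_c^+(A_cx-b_c)$, Theorem~\ref{TOP} gives
\[
\smin\|x-\hat x\|\leqslant\|A_cx-b_c\|\leqslant\smax\|x\|+\|b_r\| .
\]
Inserting $\|x\|\leqslant\|x-\hat x\|+\|\hat x\|$ proves the estimate, so
$\mathbf X$ is bounded. If $\min_j|\hat x_j|>\gamma_0$, then every $x\in\mathbf X$
has the signs of $\hat x$. Hence $Sx=|x|>0$ and $x\in\tilde{\mathbf X}$. The
reverse inclusion is \eqref{easy}. \qed
\end{proof}

Clearly $\gamma_0\leqslant\gamma$. Moreover, our proofs of assertion~1 and of
$P_T\ne\varnothing$ do not use \eqref{H4}. Thus assertions~1 and~4 and the first
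half of assertion~3 hold under the hypotheses of \cite{EKKS} exactly as printed.

\section{Numerical examples}
\label{S5}

The first example shows that the other assertions fail if $SQ$ is used in place of
$Q$. Take $m=2$, $n=1$ and
\[
A_c=\begin{pmatrix}1\\7\end{pmatrix},\quad
A_r=\begin{pmatrix}0\\1\end{pmatrix},\quad
b_c=\begin{pmatrix}3\\-29\end{pmatrix},\quad
b_r=\begin{pmatrix}10\\4\end{pmatrix}.
\]
Then $\hat x=-4$, $S=-1$, $\Delta b_c=(7,-1)^\top$, $D=\diag(1,-1)$, and
\[
B=\begin{pmatrix}1\\-6\end{pmatrix},\quad
B^+=\tfrac1{37}(1,\,-6),\quad
c=\begin{pmatrix}13\\33\end{pmatrix},\quad
y=-5,\quad
r=\begin{pmatrix}18\\3\end{pmatrix}>0 .
\]
All the printed hypotheses of \cite{EKKS} hold, since
\begin{gather*}
\smin=\sqrt{50}>1=\smax,\qquad A_rS\hat x=(0,4)^\top\leqslant b_r,\\
\gamma=\frac{5+\sqrt{116}}{\sqrt{50}-1}<\frac{16}{6}<|\hat x|,\qquad
\|r\|^2SQ=\left(\tfrac1{10},\,-\tfrac{18}{5}\right).
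\end{gather*}
Nevertheless $P_S=[-11/2,\,13]$ contains zero. So assertion~2, and the second half
of assertion~3 with $T=S$, fail for every $\delta>0$. Condition \eqref{H4}
excludes this system, as $\theta=18/5$. The set $\mathbf X=[-11/2,\,-25/8]$ does
lie in one orthant, in agreement with Theorem~\ref{Ball}.

The second example is the chemical kinetics problem of \cite[Section~5]{EKKS}, in
which $m=9$, $n=2$ and $SQ=-Q$. From the rounded data printed there, the largest
and smallest entries of $\|r\|^2Q$ are
\[
\|r\|^2q_{14}\approx0.094,\qquad \|r\|^2q_{24}\approx-0.126 .
\]
So the quantity in \eqref{H4} is about $0.094$ for $Q$ and about $0.126$ for $SQ$.
The value reported in \cite{EKKS} is $0.093881$, which again identifies \eqref{Q}
as the intended formula. For this problem Theorem~\ref{Main} gives
$\delta\approx0.124$.

\section{Conclusion}

The one-orthant theorem has been reduced to the fact that a weighted mean does not
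exceed its largest term. Geometrically, \eqref{key} writes each point of $P_S$ as
a convex combination, with weights $r_iu_i/\|r\|^2$, of the $m$ points
$y-(\|r\|^2/r_i)B^+e_i$, where $e_i$ are the coordinate vectors. Condition
\eqref{H4} says exactly that these points have the signs of $y$. Convexity carries
the conclusion from $P_S$ to every $P_T$, and hence to $\mathbf X$.

The hypotheses of \cite{EKKS} thus contain two separate tests, given by
Theorems~\ref{Main} and~\ref{Ball}. Either one suffices to reduce the ISLAE to a
system of $2m$ linear inequalities. A comparison of the two tests on experimental
data is left for further work.

\end{document}
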